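# One-clock deterministic timed automata are identifiable in the limit from an optimal amount of data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verwer, de Weerdt, and Witteveen proved that one-clock deterministic timed automata can be identified in the limit from polynomial time and data. We determine how much data is needed. We give a polynomial-time algorithm that identifies every such automaton of size $s$ from $O(s\log s)$ examples of total length $O(s^3\log s)$, however large the constants in its guards are. No algorithm achieves a smaller order for either quantity. Both results hold in discrete and in dense time.

## 1 Introduction

Timed automata [1] describe systems whose behavior depends on the time between events. When no description of such a system is available, one can try to infer it from event sequences labeled as possible or impossible. In *identification in the limit* [2], the inference has to succeed once the data is rich enough. The data required is measured by the size of a *characteristic set* [3], a set of examples whose presence guarantees success.

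Verwer, de Weerdt, and Witteveen showed that deterministic timed automata in general need exponentially long examples [4]. They then proved that those with one clock (1-DTAs) are identifiable from polynomial time and data, in discrete time [5, 6]. Their theorem leaves the polynomial unspecified.

Later work on 1-DTAs mostly concerns learning from queries in dense time. The algorithms of An et al. [7] and Waga [8] use exponentially many queries unless the teacher gives additional information. Xu et al. [9] leave the resets to a constraint solver. Doveri, Ganty, and Srivathsan [10] learn a canonical 1-DTA whose size grows with the largest guard constant. A query algorithm can be turned into an identification algorithm by storing its queries in the characteristic set [11], but the set then inherits the number of queries. For learning from given data, Habermehl and Loulergue [12] recently obtained quadratically many examples for automata with interval labels. These correspond to 1-DTAs that reset on every transition. We know of no earlier matching upper and lower bounds for 1-DTAs.

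In this paper we provide such bounds. Let the target have $n$ states and $m$ transitions, and let $s=n+m$.

- A polynomial-time algorithm identifies the target from at most $8m\log_2 n+29s$ examples, each of length $O(nm)$ (Theorem 1). Neither bound depends on the guard constants or on the alphabet.
- For $m\ge n$, every algorithm needs $\Omega(m\log n)$ examples of length $\Omega(n^2)$ for some target (Theorem 2). The worst case is therefore $\Theta(s\log s)$ examples of total length $\Theta(s^3\log s)$.
- The same bounds hold in dense time (Theorem 3). With one more example, the algorithm can be made to return a smallest 1-DTA (Corollary 1).

The main difficulty is specific to clocks. A state can be discovered many times, each time with a smaller clock value that reveals more of its behavior. We cannot afford new examples for each discovery. Nor can we afford a binary search for a guard constant.

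We use several known ideas. Recognizing resets by comparing neighboring clock values comes from [5]. Answering questions from a sample follows [11], and least counterexamples are used in [13]. Our search tree is a discrimination tree [14] arranged as a Patricia trie [15], and we analyze it with the heavy and light edges of Sleator and Tarjan [16]. Lemma 2 adapts Moore's refinement argument [17]. The counting step of the lower bound is the degree argument of Kirkpatrick, Simon, and Zilles [18]. The rounding in Section 7 is related to the half-integral words of [10].

Sections 2 and 3 introduce 1-DTAs and the identification framework. Section 4 describes the algorithm, and Section 5 proves its properties. Section 6 contains the lower bound, Section 7 the two extensions, and Section 8 our conclusions.

## 2 Deterministic one-clock timed automata

Until Section 7, time is discrete, as in [5]. A *timed string* of length $k$ over a nonempty finite alphabet $\Sigma$ is a sequence $(a_1,t_1)\dots(a_k,t_k)$, where $t_i\in\mathbb N$ is the delay before $a_i$. The empty string is $\lambda$.

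**Definition 1.** A *1-DTA* $\mathcal A$ consists of a finite set of states, a start state $q_0$, a set of final states, and a finite set of transitions. A transition has a source, a target, a symbol, and a *guard*, which is an interval of values of the clock $x$. It either *resets* or *keeps* the clock. Transitions with the same source and symbol have disjoint guards. The *size* of $\mathcal A$ is $s=n+m$, where $n$ counts the states and $m$ the transitions.

A *timed state* is a pair $c=(q,v)$ of a state and a clock value. Waiting $t$ time units gives $c+t=(q,v+t)$. The symbol $a$ fires the $a$-transition of $q$ whose guard contains $v$. If its target is $q'$, the result $ca$ is $(q',0)$ after a reset and $(q',v)$ otherwise. We treat each maximal interval of missing transitions as a resetting transition to a non-final sink. These additions are not counted in $n$ and $m$. The language $L(\mathcal A)$ consists of the timed strings that lead from $(q_0,0)$ to a final state.

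A *cut point* is an integer $y\ge1$ such that some guard contains exactly one of $y-1$ and $y$. Let $K\le 2m$ be the number of cut points, let $C$ be the largest one ($0$ if there is none), and put
$$N=(n+1)(2K+1).$$

We write $c\equiv c'$ if the same strings are accepted from $c$ and $c'$. We write $c\equiv_k c'$ if this holds for strings of length at most $k$. Both relations are preserved by waiting, and $(q,v)\equiv(q,C)$ for $v\ge C$. Distinguishing whether the first delay is zero gives
$$c\equiv_{k+1}c'\iff c+1\equiv_{k+1}c'+1\ \text{ and }\ ca\equiv_k c'a\text{ for all }a.\tag{1}$$

## 3 Efficient identification in the limit

A *sample* for a language $L$ is a pair $S=(S_+,S_-)$ of finite sets of timed strings with $S_+\subseteq L$ and $S_-\cap L=\emptyset$. Its *total length* is the sum of the lengths of its examples. Running time is measured in $|\Sigma|$ and the bit size $\|S\|$, with time values written in binary.

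**Definition 2 ([3]).** A sample $S_{cs}$ for $L$ is a *characteristic set* for an algorithm if the algorithm returns an automaton for $L$ on every sample for $L$ that contains $S_{cs}$.

Identification is *efficient* if the algorithm runs in polynomial time and every target has a characteristic set of polynomial total length. This requires short strings that distinguish different targets. A polynomial bound on their length was given in [4]. We need a quadratic one.

Call $(q,v)$ *critical* if $v+1$ or $v+2$ is a cut point. At most $2K(n+1)$ timed states are critical. If $c$ is not critical, then $a$ fires the same transition from $c$, $c+1$, and $c+2$. If this transition keeps the clock, then $ca$ is not critical either.

**Lemma 1.** *Let $c$ and $c'$ be non-critical.*

*(a) If $c+1\equiv_k c+2$, then $c\equiv_k c+1$.*

*(b) If $c+1\equiv_k c'+1$, then $c\equiv_k c'$.*

*Proof.* Both statements are trivial for $k=0$. We pass from $k$ to $k+1$ using (1), so fix a symbol $a$.

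(a) We need $ca\equiv_k(c+1)a$. After a reset the two are equal. Otherwise the hypothesis gives $ca+1\equiv_k ca+2$, and induction applies.

(b) We need $ca\equiv_k c'a$, and we know that $(c+i)a\equiv_k(c'+i)a$ for $i=1,2$. If both transitions reset, we are done. If both keep the clock, induction applies. If only the one from $c$ resets, then $c'a+1\equiv_k ca\equiv_k c'a+2$, and (a) gives $c'a\equiv_k c'a+1\equiv_k ca$. The remaining case is symmetric. ∎

**Lemma 2.** *Inequivalent timed states are distinguished by a string of length at most $N$.*

*Proof.* Let $\alpha_k$ count the $\equiv_k$-classes that contain some $(q,C)$. Let $\gamma_k$ count those that contain only critical timed states. Both are nondecreasing in $k$, and $1\le\alpha_k+\gamma_k\le N$. Suppose that $c\equiv_k c'$ but $c\not\equiv_{k+1}c'$. We show that the sum increases.

If $c+C\not\equiv_{k+1}c'+C$, then $\alpha_{k+1}>\alpha_k$. Otherwise, choose $t$ with $c+t\not\equiv_{k+1}c'+t$ and $c+t+1\equiv_{k+1}c'+t+1$. The $\equiv_{k+1}$-classes of $c+t$ and $c'+t$ are distinct parts of one $\equiv_k$-class $Y$. By Lemma 1(b), they cannot both contain a non-critical timed state. So $Y$ contains at least one class counted by $\gamma_{k+1}$, and at least two if $Y$ was counted by $\gamma_k$. Hence $\gamma_{k+1}>\gamma_k$.

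It follows that $\equiv_k$ equals $\equiv_{k+1}$ for some $k<N$. Now $c\equiv_{k+1}c'$ holds exactly when $c\equiv_0c'$ and $(c+t)a\equiv_k(c'+t)a$ for all $t,a$. So the sequence of relations is constant from this $k$ on. ∎

Applied to a disjoint union, Lemma 2 shows that inequivalent 1-DTAs of size at most $s$ differ on a string of length $O(s^2)$.

We well-order timed strings by length and then lexicographically. The least string that distinguishes two timed states has length at most $N$. Its delays are at most $C$, since a larger delay can be replaced by $C$.

## 4 Identifying 1-DTAs from few examples

Fix a target $\mathcal A$ with language $L$. Our algorithm asks questions about $L$ and looks up the answers in the sample. It is designed to have four properties.

**Property 1.** Additional examples never change a correct answer *(stable answers)*.

**Property 2.** All necessary examples have length at most $2N$ *(short examples)*.

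**Property 3.** On average, a transition requires $O(1+\log n)$ examples *(few examples)*.

**Property 4.** The answers yield a 1-DTA for $L$ in polynomial time *(small result)*.

**Heights.** A *history* is a timed string followed by a delay, which may be zero. We write $u+t$ for the history $u$ with its final delay increased by $t$, and $ua$ for the timed string in which $a$ occurs at the end of that delay. For a timed string $e$, we form $ue$ by adding the final delay of $u$ to the first delay of $e$. If $e=\lambda$, the delay is dropped.

A history leads $\mathcal A$ to a timed state, so we use $\equiv$ for histories too. Between histories it depends only on $L$. A history $u$ is *live* if $ue\in L$ for some $e$, and *dead* otherwise.

The *height* $h(u)$ of a history or timed state is the least $t$ with $u+t\equiv u+t+1$. Thus $h(u)\le C$ and $h(u+t)=\max(h(u)-t,0)$. Unlike the clock value, the height of a history is determined by $L$. For $0\le i\le h(u)$, the history $u{\downarrow}i=u+(h(u)-i)$ has height $i$.

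Write $w\preceq u$ if $w\equiv u+t$ for some $t$. A *test* is a pair $(i,e)$, and tests are ordered by $i$ and then by $e$. The test is *defined* on $u$ if $i\le h(u)$, and its outcome is whether $(u{\downarrow}i)e\in L$. Then $w\preceq u$ holds exactly when every test defined on $w$ is defined on $u$ and has the same outcome. Two histories are therefore incomparable exactly when they differ on a test defined on both.

**Tracks.** The algorithm maintains *tracks* $p=1,2,\dots$. Each has a live timed string $u_p$ as its *top*, and the tops are pairwise incomparable. Track $p$ stands for all the histories $u_p{\downarrow}i$. When the algorithm finds a string strictly above a top in the order $\preceq$, that string replaces the top.

**Blocks.** Given a top $u$ and a symbol $a$, put
$$w_i=(u{\downarrow}i)a,\qquad \eta_i=h(w_i)\qquad(0\le i\le h(u)).$$
An interval $[l,r]$ of indices is

- *flat* if $w_j\equiv w_{j-1}$ for all $l<j\le r$;
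- *sloped* if $\eta_l>0$ and $w_j+1\equiv w_{j-1}$ for all $l<j\le r$.

Both properties pass to subintervals. In a flat interval $\eta_i=\eta_l$, and in a sloped one $\eta_i=\eta_l+i-l$. In both cases $w_i\preceq w_r$, and the $w_i$ are all live or all dead.

The *blocks* of $(u,a)$ partition $[0,h(u)]$ greedily. Starting at $0$, we repeatedly take the longest interval that is flat or sloped.

*Example 1.* Let $q_0$ have two $a$-transitions to $q_1$. One has guard $[0,5]$ and keeps the clock, and the other has guard $[6,8]$ and resets it. Let $q_1$ have a $b$-transition with guard $[0,9]$ to a third state, the only final one. Then $h(\lambda)=9$, and for $u=\lambda$ we have $w_i=(a,9-i)$. The blocks are the dead block $[0,0]$, the flat block $[1,3]$ with $\eta_i=10$, and the sloped block $[4,9]$ with $\eta_i=i+1$.

When a top is replaced, the old $w_i$ stay the same up to $\equiv$. So the last block may grow and new blocks may follow it, but nothing else changes. We can therefore give each block a permanent name $\beta=(p,a,l)$. Its *target* $w_r$ only increases in the order $\preceq$.

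**The questions.** A *conflict* is a pair of strings of which exactly one is in $L$. There are five kinds of questions.

- $\mathsf{live}(w)$ asks for the least $e$ with $we\in L$.
- $\mathsf{height}(w)$ asks for the largest $t$ such that $(w+t)e$ and $(w+t+1)e$ conflict for some $e$. Then $h(w)=t+1$, or $h(w)=0$ if there is no such $t$.
- $\mathsf{flat}(u,a,l)$ asks for the least $j$ with $l<j\le h(u)$ such that $w_je$ and $w_{j-1}e$ conflict for some $e$. The longest flat interval from $l$ ends at $j-1$, or at $h(u)$ if there is no such $j$.
- $\mathsf{slope}(u,a,l)$ asks the same for $(w_j+1)e$ and $w_{j-1}e$.
- $\mathsf{diff}(w,u)$, for strings of known heights, asks for the least test on which they differ.

If the requested object does not exist, the answer is *none*. Any other answer has a *witness*: the string $we$ for $\mathsf{live}$, and otherwise the conflict that gives the answer, with $e$ least.

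The algorithm answers a question by taking the same extremum over the examples, or pairs of examples, in $S$. This takes polynomial time. For each pair, the parameters are read off by subtracting the given prefixes. If a delay can be divided between the prefix and $e$ in several ways, we take the extremal division.

The answer *none* requires no examples. This is what allows a block to grow at no cost.

**The target track.** The tracks are the leaves of a binary tree. Each inner node, called a *fork*, carries a test and a *pointer* to one of its two sides. Each block remembers a side of some fork, called its *guide*. Initially it has none. The following routine finds a track for the target $w$ of a block $\beta$.

```
locate(β, w):
  loop
    start at the guide of β (at the root if there is none)
      and follow the pointers down to a leaf p
    z := diff(w, u_p)
    if z = none then
      if h(w) > h(u_p) then u_p := w
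      return p
    if no fork on the path from the root to p has test z then
      insert a fork with test z on this path, keeping the tests increasing;
      its other side is a new track with top w
    point the fork with test z on this path to the side not containing p,
      and make that side the guide of β                       (a "turn")
```

**Algorithm 1.** Identifying the tracks and blocks

```
if live(λ) = none then return a 1-DTA for the empty language
create track 1 with top λ; obtain h(λ) from height(λ)
while some (p,a) has not been scanned with the current top of p do
  take the first such pair; u := u_p; l := 0
  while l ≤ h(u) do
    β := (p,a,l); obtain η_l from height(w_l)
    r := the end of the interval given by flat(u,a,l)
    if η_l > 0 then r := max(r, the end given by slope(u,a,l))
    record r, η_l, and whether [l,r] is flat or sloped
    if live(w_l) ≠ none then track(β) := locate(β, w_r)
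    l := r + 1
```

In the inner loop, an answer other than *none* to $\mathsf{height}$, $\mathsf{flat}$, $\mathsf{slope}$, or $\mathsf{live}$ is stored under $\beta$. That question is then never asked for $\beta$ again, since its answer remains valid when the top is replaced. The height $\eta_r$, which $\mathsf{locate}$ needs, is computed from $\eta_l$ without a question. Blocks with one element are recorded as flat.

**The resets.** When Algorithm 1 ends, every index $i$ in a live block with track $p'$ satisfies
$$w_i\equiv u_{p'}{\downarrow}\eta_i.\tag{2}$$
We build a 1-DTA with states $(p,D)$, where $D\in\mathbb N$ is the clock value at which the height reaches zero. With clock value $x$, this state *represents* $u_p{\downarrow}i$, where $i=\max(D-x,0)\le h(u_p)$. The start state is $(1,h(\lambda))$, and $(p,D)$ is final if $u_p\in S_+$.

On the symbol $a$ there is no transition if $w_i$ is dead. Otherwise we may either reset the clock and go to $(p',\eta_i)$, or keep it and go to $(p',\eta_i+x)$. By (2), both choices represent a history equivalent to $w_i$.

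The choice matters for the size of the result. Always resetting needs a transition for each index of a sloped block. On the other hand, a short sloped block may come from several resetting transitions of $\mathcal A$. Keeping the clock there shifts $D$, and such shifts can add up to exponentially many values.

We therefore use a threshold $M$. The automaton $\mathcal H_M$ keeps the clock exactly when $i$ lies in a sloped block $[l,r]$ and $i>l+M$. In that case $\eta_i+x=\eta_l-l+D$ does not depend on $x$. So each block gives a state at most $M+2$ transitions, all with interval guards. For $M=1,2,\dots$ we construct the reachable part of $\mathcal H_M$, abandoning it once it has more than $M^4$ states. We return the first one that is completed.

**Insufficient samples.** The whole computation runs under a fixed polynomial time limit, chosen in the proof of Theorem 1. It may exceed this limit, meet an undefined instruction, or produce an automaton inconsistent with $S$. In these cases we return the prefix tree of $S_+$, with guards $x=t$ and a reset on every transition. This 1-DTA accepts exactly $S_+$.

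## 5 Properties of the algorithm

The *ideal run* is the run without a time limit in which all answers, and the labels of the final tops, are taken from $L$ itself. Lemmas 3 to 7 concern this run.

**Proposition 1 (Property 1).** *Suppose that a sample for $L$ contains all witnesses and final tops of the ideal run. Then the run on this sample, without the time limit, is the ideal run.*

*Proof.* Use induction on the questions asked. Every candidate answer found in the sample is a candidate in $L$. So if the true answer is *none*, the sample gives *none*. Otherwise the sample contains the extremal candidate and cannot contain a better one. ∎

**Lemma 3.** *The tops are pairwise incomparable, and there are at most $n$ tracks. The routine $\mathsf{locate}(\beta,w)$ terminates and returns a track $p$ with $w\preceq u_p$. Each block turns each fork at most once. Each turn of a fork, except the first, reverses its pointer.*

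*Proof.* We maintain two invariants.

(i) The test $z$ of a fork is defined on all tops below it. These tops agree on all smaller tests, and two of them agree on $z$ exactly when they are on the same side.

(ii) If a block has a guide at a fork with test $z$, then its target agrees with the tops on that side on all tests up to and including $z$.

By (i), tests increase along every path. Raising a top or a target in the order $\preceq$ preserves all its outcomes, and hence both invariants.

Consider a round with $z\ne$ *none*. If $\beta$ has a guide, then $p$ lies on that side, so by (ii) the test $z$ exceeds the test of the guide.

Suppose that the path to $p$ has a fork with test $z$. We have then just followed its pointer towards $p$, so the turn reverses it. Since $w$ agrees with $u_p$ before $z$ and differs on $z$, invariant (ii) holds for the new guide.

Suppose instead that a fork is inserted. The old tops below it are $u_p$ alone, or the tops below a fork with a larger test. They all agree with $u_p$ up to and including $z$. The forks above it have smaller tests, and $w$ agrees with $u_p$ on all tests smaller than $z$. So (i) and (ii) hold again.

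By (i), the tops are incomparable. Two strings that end in the same state of $\mathcal A$ are comparable, and no top ends in the sink. So there are at most $n$ tracks and $n-1$ forks. The test of a block's guide increases with each of its turns. Hence it turns each fork at most once, and the loop ends. At that point $w$ and $u_p$ are comparable, and the last step ensures $w\preceq u_p$. ∎

**Lemma 4 (Property 2).** *Fewer than $N$ strings ever become a top. Algorithm 1 terminates, and every witness has length at most $2N$ and delays at most $2C+1$.*

*Proof.* Let $V$ consist of $0$ and all values $y$ and $y-1$ with $y$ a cut point. Then $C\in V$ and $|V|\le 2K+1$. We claim that every top is equivalent to a timed state with clock value in $V$. This holds for $\lambda$.

Any later top is the target $w_r$ of a block $[l,r]$ of an earlier top $u\equiv(q,v)$ with $v\in V$. Put $y=v+h(u)-r$, so that $w_r\equiv(q,y)a$. We are done if this transition resets or if $y\in V$. So let $w_r\equiv(q',y)$ with $y\notin V$. If $\eta_r=0$, then $w_r\equiv(q',C)$ and we are done as well.

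Suppose that $\eta_r>0$. Since $y\neq v$, we have $r<h(u)$. Since $y\notin V$, the values $y-1$, $y$, and $y+1$ fire the same transition. Hence $w_{r+1}+1\equiv w_r$, and $[r,r+1]$ is sloped. If $l<r$, then also $w_{r-1}\equiv w_r+1\not\equiv w_r$, so $[l,r]$ is not flat and must be sloped. In either case $[l,r+1]$ is sloped. This contradicts the maximality of the block and proves the claim.

A new top is not $\preceq$ any current top, while every former top is. So all strings that ever become tops are pairwise inequivalent. As they are live, there are at most $n|V|<N$ of them, and there are at most $N|\Sigma|$ scans.

Each new top is one symbol longer than an earlier one. So all tops and all $w_i$ have length at most $N$, and their delays are at most $C$. A witness extends such a string by a delay of at most $\max(C,1)$ and by the least string that distinguishes two timed states. For $\mathsf{live}$, one of the two is the sink. Lemma 2 completes the proof. ∎

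**Lemma 5.** *There are at most $2m$ live blocks. At most $4m$ blocks ever receive an answer other than none.*

*Proof.* Block names are permanent, so it suffices to consider the final tops. Let $u_p$ end in the state $q$, and let $q$ have $d$ transitions labeled $a$. These divide $[0,h(u_p)]$ into at most $d$ intervals that fire one transition each, and at most $d+1$ intervals that lead to the sink.

The intervals that lead to the sink are flat and dead. An interval whose transition resets is flat. If the transition keeps the clock, then $w_j+1\equiv w_{j-1}$ throughout its interval. The indices with $\eta_j=0$ then form a flat initial part, and the others form a sloped part.

We obtain at most $3d+1$ flat or sloped intervals, of which at most $2d$ are live. Each contains the start of at most one block, because a block that starts in it extends at least to its end.

For $d\ge1$ we have $3d+1\le4d$. For $d=0$ all $w_i$ are dead, and every answer is *none*. Different final tops end in different states, so the numbers $d$ sum to at most $m$ over all pairs $(p,a)$. ∎

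**Lemma 6 (Property 3).** *The witnesses comprise at most $8m\log_2n+28m+2n+1$ strings.*

*Proof.* The two initial questions use at most three strings. The stored answers of a block use at most seven, which gives $28m$ by Lemma 5. Every other witness belongs to a $\mathsf{diff}$ question that causes a turn, and consists of two strings.

Consider the final tree. At each fork, call a side with the fewest leaves *light*, choosing one side in case of a tie. A path from the root to a leaf takes at most $\log_2n$ light sides.

Fix a live block. Its last target is $\preceq$ some final top $u_p$, and hence so are its earlier targets. Suppose that the block once turned a fork with test $z$ to a certain side. By (ii), $u_p$ agrees with the tops on that side on all tests up to and including $z$. Then $p$ lies on that side, since otherwise (i) would give a difference at that fork or above it. So all turns of this block follow the path to $p$. By Lemma 3, at most $\log_2n$ of them are turns to a light side.

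In total there are thus at most $2m\log_2n$ turns to a light side. The turns of a single fork alternate in direction. So there are at most $4m\log_2n+n-1$ turns altogether, and the bound follows. ∎

**Lemma 7 (Property 4).** *Every $\mathcal H_M$ accepts $L$. For $M=2s$, it has at most $M^4$ reachable states. The result is constructed in time polynomial in $s$, $|\Sigma|$, and $\log(C+2)$.*

*Proof.* Lemma 3 gives $w_i\preceq w_r\preceq u_{p'}$, which is (2). Also $\lambda\preceq u_1$. By induction, after reading a history, $\mathcal H_M$ either represents an equivalent history, or has stopped and the history is dead. So it accepts $L$.

Call the start state and the targets of reachable resets *seeds*. By Lemma 5 there are at most $1+2m(M+1)$ seeds. Let $M=2s\ge K$. We show that at most $n^2$ further states are reachable from a given seed without a reset.

With clock value $0$, the seed represents a history that leaves $\mathcal A$ with some clock value $d$. Let $g(x)$ be the least integer $g\ge x$ for which $g+d+1$ is not a cut point. The function $g$ is nondecreasing, and $g(x)\le x+K$. Whenever the clock is kept in a state $(p,D)$ at value $x$, the index $i=D-x$ lies in a sloped block and exceeds $l+K$. So $i'=D-g(x)$ satisfies
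$$1\le i'\le i\quad\text{and}\quad w_i+(i-i')\equiv w_{i'}\not\equiv w_{i'-1}.\tag{3}$$

We claim that until the first reset, the current state $(p,D)$ and clock value $x$ satisfy
$$u_p{\downarrow}\max(D-g(x),0)\equiv(q,\,g(x)+d)\quad\text{for some state } q.\tag{4}$$
This holds initially. It is preserved by waiting, because $g$ is nondecreasing.

Now let the clock be kept on $a$, and write $g=g(x)$. By (4), $w_{i'}\equiv(q,g+d)a$ and $w_{i'-1}\equiv(q,g+d+1)a$. Both fire the same transition of $\mathcal A$. By (3) it cannot reset, so $w_{i'}\equiv(q',g+d)$ for its target $q'$, and this timed state has positive height.

The new state is $(p',D')$ with $D'=\eta_i+x$. By (2) and (3), we have $\eta_{i'}=\eta_i-(i-i')=D'-g$ and $w_{i'}\equiv u_{p'}{\downarrow}(D'-g)$. This is (4) for the new state. Comparing heights gives $D'=h((q',0))-d$. So there are at most $n$ choices for $D'$ and $n$ for $p'$.

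Altogether there are at most $(1+2m(M+1))(1+n^2)\le M^4$ reachable states.

To construct the reachable part for any $M$, we process each seed when it is found. Dijkstra's algorithm computes the least clock value with which each state is reached from that seed without a reset. It applies because an enabled transition replaces the current value by its maximum with the lower end of the guard. We only try $M\le2s$, and we stop after $M^4+1$ states. Each transition increases $D$ by at most $C$, so all numbers have polynomially many bits. ∎

**Theorem 1.** *There is a polynomial-time algorithm that returns a consistent 1-DTA on every sample and has the following property. For every 1-DTA $\mathcal A$ with $n$ states and $m$ transitions, $L(\mathcal A)$ has a characteristic set of at most*
$$8m\log_2n+29(n+m)$$
*examples. Each has length at most $2(n+1)(4m+1)$ and delays at most $2C+n+m$.*

*Proof.* Let $S_{cs}$ contain, with their labels, the witnesses and final tops of the ideal run. Add the $s$ strings $(a,C+1),\dots,(a,C+s)$ for some symbol $a$. The stated bounds follow from Lemmas 3, 4, and 6.

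Let $S\supseteq S_{cs}$ be a sample for $L$. By Proposition 1 and Lemmas 3, 4, 5, and 7, the run without a time limit returns a 1-DTA for $L$. Its time is bounded by a fixed polynomial in $s$, $\log(C+2)$, $|\Sigma|$, and $\|S\|$. The added strings ensure that $s$ and $\log(C+2)$ are $O(\|S\|)$. So the time is bounded by a fixed polynomial in $\|S\|+|\Sigma|$, which we take as the time limit. On all other samples, the limit and the prefix tree guarantee polynomial time and consistency. ∎

## 6 Optimality of the algorithm

**Theorem 2.** *Consider any algorithm, efficient or not, for which every 1-DTA language has a characteristic set. For all $m\ge n\ge32$, there is a 1-DTA over one symbol, with at most $n$ states and $m$ transitions, such that every characteristic set of its language contains $\Omega(m\log n)$ examples of length $\Omega(n^2)$.*

*Proof.* Put $k=\lfloor n/8\rfloor$, $d=\lfloor\frac12\log_2k\rfloor\ge1$, and $\mu=\lfloor m/2\rfloor$. For $X\subseteq\{1,\dots,\mu\}\times\{1,\dots,d\}$ we define a 1-DTA $\mathcal A_X$. Its states are $r_0,\dots,r_k$ and $c_1,\dots,c_k$, a state $y_Z$ for each $Z\subseteq\{1,\dots,d\}$, and the only final state $f$. It starts in $r_k$ and has the following transitions.

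| From | To | Guard | Clock | Range |
|---|---|---|---|---|
| $r_i$ | $c_1$ | $x=i$ | kept | $1\le i\le k$ |
| $c_j$ | $c_{j+1}$ | $x\ge0$ | kept | $1\le j<k$ |
| $c_k$ | $r_{i-1}$ | $x=i$ | reset | $1\le i\le k$ |
| $r_0$ | $y_{\{j\,:\,(i,j)\in X\}}$ | $x=i$ | reset | $1\le i\le\mu$ |
| $y_Z$ | $f$ | $x=j$ | reset | $j\in Z$ |

Since $d2^d\le k$, there are at most $3k+2\le n$ states and $4k+\mu\le m$ transitions.

A run that leaves $r_i$ arrives in $c_k$ with clock value at least $i$. So each round of $k+1$ symbols lowers the index by at most one. Hence $r_0$, which is reachable, is reached only by strings of length at least $k(k+1)$.

Say that a string has *type* $(i,j)$ if it equals $\pi(a,i)(a,j)$ for some $\pi$ ending in $r_0$. Types do not depend on $X$, and $L(\mathcal A_X)$ consists of the strings whose type is in $X$.

For each $X$, choose a characteristic set $S_X$ with as few typed strings as possible. Let $X$ and $X'$ differ only in $(i,j)$. Then $S_X$ or $S_{X'}$ contains a string of type $(i,j)$. Otherwise their union would be a sample for both languages, and the algorithm would have to return an automaton for each of them on it.

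There are $\mu d\,2^{\mu d-1}$ such pairs $\{X,X'\}$, and each string in a set $S_X$ serves at most one pair. So one of the $2^{\mu d}$ sets contains at least $\mu d/2$ typed strings. ∎

The number of examples in Theorem 1 therefore has optimal order for all $m\ge n$. Taking $m=n$ shows that the length $O(s^2)$ and the total length $O(s^3\log s)$ are optimal as well. The same automata show that the quadratic order in Lemma 2 is optimal.

## 7 Dense time and smallest automata

In *dense time*, delays are nonnegative reals, and those in a sample are rational. Guards are intervals whose finite endpoints are integers, each open or closed. Doveri et al. [10] observed that the strings with half-integral delays do not determine the language of a 1-DTA. We show that thirds do.

**Theorem 3.** *Dense-time 1-DTAs are identifiable in polynomial time, with the bounds of Theorem 1 on the number and length of the examples. Theorem 2 also holds in dense time.*

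*Proof.* The proof of Theorem 2 applies unchanged.

For the upper bound, multiply all delays and constants by $3$. Call a clock value *exact* if it is a multiple of $3$. The *regions* are the exact values and the open intervals between them. Let $\hat v$ be the least integer in the region of $v$. If $v$ is not exact, then $\hat v+1$ lies in that region too.

Restricting $\mathcal A$ to integer delays gives a discrete 1-DTA with the same $n$ and $m$. From now on, $\equiv$, heights, and liveness refer to this automaton. We use its characteristic set and run Algorithm 1 on the examples with integer delays. If the computation fails or exceeds its time limit, we return any 1-DTA. It remains to build a dense-time result from the ideal run.

*Construction.* We use the states $(p,D)$ as before. With real clock value $x$, such a state represents $u_p{\downarrow}i$ for $i=\max(D-\hat x,0)$. Let $i$ lie in a live block $[l,r]$ of $(u_p,a)$ with track $p'$. The $a$-transition keeps the clock and goes to $(p',\eta_i+\hat x)$ if

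- $x$ is exact, the block is sloped, and $i\ge l+2$; or
- $x$ is not exact, $i\ge1$, and $\eta_i\ne\eta_{i-1}$.

Otherwise it resets the clock and goes to $(p',\eta_i)$. All indices $i\ge l+2$ of a block give the same transition. So a block contributes at most three transitions per state, and each guard is an interval that is a union of regions. Dividing the constants by $3$ gives a dense-time 1-DTA.

*Correctness.* Run both automata on the same history, and let $\mathcal A$ be in $(q,v)$. We claim that
$$u_p{\downarrow}i\equiv(q,\hat v),\qquad\text{and}\qquad i=0\ \text{ or }\ x-v\in3\mathbb Z.\tag{5}$$
This holds initially. Waiting preserves it: if $i=0$, both sides have height zero, and otherwise $\hat x$ and $\hat v$ increase by the same amount.

Now let $a$ occur. The values $v$ and $\hat v$ fire the same transition, so (2) gives the first part of (5). For the second part, note that the new height is $\eta_i$. There are three cases.

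1. If $i=0$, our automaton resets. We are done unless the new clock value of $\mathcal A$ is not exact. Then $\mathcal A$ kept the clock, and $(q,\hat v)\equiv(q,\hat v+1)$ gives $(q',\hat v)\equiv(q',\hat v+1)$ for its new state $q'$. So $\eta_i=0$.
2. If $i\ge1$ and $x$ and $v$ are exact, both new clock values are exact.
3. If $i\ge1$ and neither is exact, then $\hat v$ and $\hat v+1$ fire the same transition of $\mathcal A$. If it resets, then $w_i\equiv w_{i-1}$, and our automaton resets too. Otherwise $w_i+1\equiv w_{i-1}$. Then either $\eta_i=0$, or $\eta_i\ne\eta_{i-1}$ and our automaton keeps the clock too.

By (5), the two automata agree on acceptance as long as ours has a run. It stops only when $(q,\hat v)a$ is dead. Then $\mathcal A$ accepts no continuation in dense time either. Indeed, replacing every clock value $v$ by $\hat v$ turns a dense run into an integer run with the same transitions.

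*Size.* There are at most $4m+1$ seeds. A seed with $D=0$ has only resetting transitions. By (5), any other seed, with clock value $0$, represents a timed state of $\mathcal A$ with an exact clock value $d$. Put $g(x)=3\lfloor x/3\rfloor+1\ge\hat x$. This function is nondecreasing, and $g(x)+d+1$ is not a cut point. Whenever the clock is kept, (3) holds, with $i'=i-1$ if $x$ is exact and $i'=i$ otherwise.

These are the only properties of $g$ used to prove (4) and $D'=h((q',0))-d$. That argument therefore applies, with $\hat x$ in place of $x$ in the formulas for $i$ and $D'$. It gives at most $(4m+1)(n^2+1)$ reachable states, which we construct as in Lemma 7. The time limit is chosen as in Theorem 1. ∎

So far the result may be polynomially larger than the target. We can remove this difference by encoding an automaton in an example. This is a known device in the theory of teaching (see the discussion of collusion in [11]). Definition 2 permits it, and Theorems 1 and 3 do not use it.

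**Corollary 1.** *In both time domains, with one more example of length one in the characteristic set, a polynomial-time algorithm returns a 1-DTA for $L(\mathcal A)$ that is no larger than $\mathcal A$. In particular, it can be made to return a smallest one.*

*Proof.* Add the string $(a,t)$, where the binary expansion of $t$ describes $\mathcal A$. The algorithm first computes its usual result $\mathcal H$. It then decodes all examples of length one, and returns a smallest automaton among $\mathcal H$ and the decoded 1-DTAs equivalent to $\mathcal H$. It remains to decide equivalence in polynomial time.

In dense time, the automaton built in Theorem 3 depends only on the strings whose delays are multiples of $1/3$. So these strings determine the language, and it suffices to treat discrete time. There we compute $\equiv_k$ for $k\le N$ on the disjoint union of the two automata, and apply Lemma 2.

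Let $h_k(q)\le C$ be the least $v$ with $(q,v)\equiv_k(q,v+1)$. Let $b_k(q,q')$ be the largest $i$ with $0\le i\le\min(h_k(q),h_k(q'))$ and $(q,h_k(q)-i)\equiv_k(q',h_k(q')-i)$, or $-1$ if there is none. Since waiting preserves $\equiv_k$, we have $(q,v)\equiv_k(q',v')$ exactly when
$$\max(h_k(q)-v,0)=\max(h_k(q')-v',0)\le b_k(q,q').$$

The tables $h_0$ and $b_0$ are immediate. Given the tables for $k$, we decide $c\equiv_{k+1}c'$ by checking $c\equiv_0c'$ and $(c+t)a\equiv_k(c'+t)a$ for all $t$ and $a$. The delays $t$ form at most $2K+1$ intervals on which both transitions are fixed, and it suffices to check the first two delays of each. If both transitions reset or both keep the clock, the first check implies the others. If exactly one resets, the two checks show that waiting does not change the $\equiv_k$-class of the other successor.

The conditions that define $h_{k+1}$ and $b_{k+1}$ are monotone in $v$ and $i$. So binary search yields the next tables in polynomial time. ∎

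## 8 Conclusions

The polynomial in the theorem of Verwer, de Weerdt, and Witteveen can be replaced by an exact order. In the worst case, identifying a 1-DTA of size $s$ takes $\Theta(s\log s)$ examples of total length $\Theta(s^3\log s)$, in discrete and in dense time. A polynomial-time algorithm attains both bounds, so unlimited computation would save at most a constant factor. The guard constants affect only the time values written in the examples.

Two questions remain. Our bounds on the length match when $m=\Theta(n)$, but for denser automata they leave a gap between $n^2$ and $nm$. Also, on samples without a characteristic set, our algorithm promises only consistency, and only in discrete time. It would be useful to combine optimal characteristic sets with the ability of state-merging algorithms to generalize from incomplete data.
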